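# Stable Product Masks for Multiple-Function Approximated Coded Computing: Assignments and Amplification Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-function coded computing evaluates $L$ functions on disjoint groups of $K$ data blocks in one round by multiplying each function by a mask. Borah et al. recently studied product-polynomial masks on Chebyshev encoding points, obtained an error bound exponential in $L$ and the group size, and proposed rational masks instead. We keep the product masks, rescale each by a constant, and ask which encoding points each group should receive. We measure an assignment by its *amplification*, the largest ratio between the supremum norm of a mask and its magnitude at a point of its own group. For equal groups, consecutive assignment has amplification exponential in the group size, whereas a folded assignment achieves at most $4/\pi$. For arbitrary sizes $K_1\ge\dots\ge K_L$, let $\Gamma=\max_{j<L}K_j/(K_{j+1}+\dots+K_L)$. Our main result is an assignment with amplification $O(\Gamma)$, where the constant is large but independent of $K$ and $L$. This order is optimal whenever the maximum is attained at $j=1$, in particular for $L=2$. For each fixed $L$, bounded amplification is possible if and only if $\Gamma$ is bounded. For $C^2$ target functions, we deduce an error bound under stragglers in which the masks contribute only polynomial factors.

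## I. Introduction

Coded computing adds redundancy to a distributed task so that the master need not wait for slow workers. Lagrange coded computing [1] does this exactly for polynomials, and Berrut approximated coded computing (BACC) [2] does it approximately for general real functions. Kim, Kruglik and Kiah [3] showed how to evaluate several polynomials, each on its own group of data blocks, in one round over a finite field. Their scheme multiplies each function by a *product mask*, the monic polynomial whose zeros are the encoding points of the other groups.

Borah, Kim, Harshan, Kruglik and Kiah [4] transferred this scheme to BACC. For $L$ groups of equal size $k$, their error bound contains the factor $2^{(L-1)k}$, and their experiments give each group consecutive encoding points. They respond to the exponential factor by replacing the masks with sums of Berrut basis functions. Over a finite field, it does not matter which points a group receives. Over the reals, this choice determines the size of the masks. Earlier work has optimized the evaluation points of workers [5], [6] and the order of the data for a single function [7]. To our knowledge, the assignment of encoding points to functions has not been studied.

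We study this assignment problem and make three contributions. (i) For equal groups, we show that the consecutive assignment loses a factor exponential in $k$, and that a folded assignment removes the loss (Sections III-A and III-B). (ii) For arbitrary sizes, we construct an assignment whose amplification is at most an absolute constant times an imbalance parameter $\Gamma$ (Sections III-C and IV-A). Thus any number of groups of comparable sizes admit uniformly bounded product masks. (iii) We prove lower bounds for every assignment. They match for two functions and, for each fixed $L$, characterize when bounded amplification is possible (Section IV-B).

The closest mathematical results concern partitions of the integers into sets of prescribed densities. Tijdeman [8] bounds the counting error of every part, and golden-ratio schedules [9], [10] control the gaps within each part. Lyubarskii and Seip [11] and Pfander, Revay and Walnut [12] obtain parts that generate exponential Riesz bases. Our problem requires simultaneous control of the counting error, its integral, and the spacing, including at the endpoints, uniformly in the number of parts. We borrow golden-ratio labels from [9], [10], the balancing of displacements from [12] and from second-order sigma-delta quantization [13], and the contraction of errors under recursive splitting from multicolor discrepancy theory [14].

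## II. System Model and Problem Formulation

We use the model of [4], with unequal groups allowed. A master holds $K$ data blocks, of which $K_\ell$ are inputs to the function $\psi_\ell$. Here $L\ge2$, $K_1\ge\dots\ge K_L\ge1$ and $\sum_\ell K_\ell=K$. We write $\|\cdot\|$ for the supremum norm, taken entrywise for matrices and over $[-1,1]$ for functions of $z$. The Chebyshev polynomial of degree $k$ is $T_k$.

*1) Encoding:* The encoding points are the zeros of $T_K$,
$$\alpha_i=\cos\pi x_i,\qquad x_i=\frac{2i-1}{2K},\qquad i\in[K].$$
An *assignment* is a partition $[K]=G_1\cup\dots\cup G_L$ with $|G_\ell|=K_\ell$. The master numbers its blocks so that the inputs of $\psi_\ell$ are $\mathbf X_i$, $i\in G_\ell$. It then forms the Berrut interpolant $\mathbf u$ with $\mathbf u(\alpha_i)=\mathbf X_i$.

*2) Joint Computation:* Define
$$P_\ell(z)=\prod_{j\notin G_\ell}(z-\alpha_j),\qquad \widetilde P_\ell=\frac{P_\ell}{\min_{i\in G_\ell}|P_\ell(\alpha_i)|}.$$
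With $F_\ell=\psi_\ell\circ\mathbf u$, worker $i\in[N]$ evaluates $h=\sum_\ell F_\ell\widetilde P_\ell$ at $\cos\frac{(i-1)\pi}{N-1}$. This is the product-based construction of [4], with each mask multiplied by a constant.

*3) Reconstruction:* If $s$ workers straggle, the master forms the Berrut interpolant $r$ of the other $N-s$ responses. For $i\in G_\ell$, it outputs $\widehat{\mathbf Y}_i=r(\alpha_i)/\widetilde P_\ell(\alpha_i)$.

The last division never enlarges an error, so the cost of normalization now lies in the size of the masks. We measure it by
$$\kappa=\max_\ell\|\widetilde P_\ell\|,\qquad \Sigma=\Big\|\sum_\ell|\widetilde P_\ell|\Big\|.$$
We call $\kappa$ the *amplification*, and write $\kappa^*$ for its minimum over assignments with the given sizes. Our question is: *How large is $\kappa^*$?* The answer involves the *imbalance*
$$\Gamma=\max_{1\le j<L}\frac{K_j}{K_{j+1}+\dots+K_L},\tag{1}$$
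which satisfies $1\le\Gamma\le\max_jK_j/K_{j+1}\le K_1/K_L$.

## III. Assignment Schemes for Product Masks

### A. Consecutive Assignment

The experiments in [4] use $G_1=\{1,\dots,k\}$, $G_2=\{k+1,\dots,2k\}$, and so on.

**Proposition 1.** *For $L\ge2$ groups of equal size $k$, the consecutive assignment satisfies*
$$\kappa\ge\prod_{i=1}^{k-1}\frac{\sin\frac{(k+i)\pi}{2K}}{\sin\frac{i\pi}{2K}}\ge2^{(k-1)/2}.$$

### B. Folded Assignment

For equal sizes, the *folded* assignment hands out the points in the order $1,2,\dots,L,L,\dots,2,1,1,2,\dots$. Its groups are level sets of $T_k$. Polynomials that are constant on the parts of a partition are familiar from locally recoverable codes [15], and reordering Chebyshev zeros for stability goes back at least to [16].

**Proposition 2.** *If $K_L\mid K_{L-1}\mid\dots\mid K_1\mid K$, some assignment has $\kappa\le4/\pi$ and makes each $P_\ell$ constant on $G_\ell$. For equal sizes, the folded assignment has these properties and also satisfies $\Sigma\le1+\frac2\pi\ln L$.*

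After a choice of signs, these masks equal $1$ on their own group and $0$ on the others. They therefore have the group-selection property for which [4] introduced rational masks.

### C. Proposed Assignment for Arbitrary Group Sizes

The level-set argument needs divisibility, so for general sizes we use a recursion. From now on, we identify a group with its set of angles $x_i$. For a finite nonempty $\Lambda\subset(0,1)$, define on $[0,1]$
$$D_\Lambda(x)=|\Lambda\cap[0,x]|-|\Lambda|x,\qquad I_\Lambda(x)=\int_0^xD_\Lambda(y)\,dy.$$
Both are additive over disjoint unions. Let $\Lambda^*=(\pm\Lambda)+2\mathbb Z$, and let $\operatorname{sep}(\Lambda)$ be the least distance between two points of $\Lambda^*$. If $\Lambda=\{\lambda_1<\dots<\lambda_n\}$ and $\|D_\Lambda\|\le a$, then
$$j-a\le n\lambda_j\le j-1+a.\tag{2}$$
We call $j$ the *rank* of $\lambda_j$. The recursion uses two operations.

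**Lemma 1 (Extraction).** *Let $|\Lambda|=n$, $a\ge1$, $\|D_\Lambda\|\le a$ and $1\le k\le n/(100a)$. Then $\Lambda$ has a $k$-subset $G$ with $\|D_G\|\le2$ and $\|I_G\|\le1/k$, of each of the following kinds.*

- *Spread: $\operatorname{sep}(G)\ge1/(2k)$.*
- *Paired: $G$ contains the leftmost point of $\Lambda$, or the rightmost if preferred. Moreover, $G^*$ is a disjoint union of pairs of width at most $2a/n$, and different pairs are at distance at least $1/k$.*

**Lemma 2 (Splitting).** *There is an absolute constant $C_0>0$ such that, for $0<\delta\le1/2$ and $a\ge1$, there exist $n_0(\delta)$ and $B_1(\delta,a)$ with the following property. Suppose that $|\Lambda|=n\ge n_0$ and $\|D_\Lambda\|\le a$. Let $p_1n,\dots,p_tn$ be integers with sum $n$ and all $p_j\ge\delta$. Then $\Lambda$ has a partition into sets $\Lambda_j$ of sizes $p_jn$ such that*
$$\|D_{\Lambda_j}-p_jD_\Lambda\|\le C_0\ln(1/\delta),\qquad\|I_{\Lambda_j}-p_jI_\Lambda\|\le B_1/n,$$
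*and the ranks in $\Lambda$ of any two points of $\Lambda_j$ differ by at least $1/(6p_j)$.*

Set $\delta=\varepsilon^3$ and $A=\lceil C_0\ln(1/\delta)\rceil+1$, where $\varepsilon>0$ is fixed so small that $A\ge2$ and $\varepsilon A\le1/100$. Take $n_0$ and $B_1$ from Lemma 2 with $a=6A$. All of these are absolute constants.

The procedure receives a set $\Lambda$ of $n$ points and a nonincreasing list of group sizes with sum $n$. It starts with all $K$ points and the full list. Call a size *heavy* if it exceeds $\delta n$ and *light* otherwise, and let $\rho$ be the sum of the light sizes. The first applicable case below is used.

**Case 0: $n\le2n_0/\varepsilon$.** Assign the points arbitrarily.

**Case 1: $\rho\le\varepsilon n$.** If $\rho>0$, extract a spread set $H$ of size $\rho$ and recurse on $H$ with the light sizes. Split the other points among the heavy groups.

**Case 2: $\rho>\varepsilon n$.**

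1. Split $\Lambda$ into the heavy groups and a set $\Lambda'$ of size $\rho$.
2. Extract the $2A$ largest light groups from $\Lambda'$, one after another, as paired sets. Of these, $A$ take the current leftmost point and $A$ take the current rightmost point. Let $\Lambda''$ be the remaining set and $n''=|\Lambda''|$.
3. Cut the remaining list into runs. While its total exceeds $4\varepsilon n''$, take the shortest initial run with total at least $2\varepsilon n''$. If a nonfinal term of this run exceeds the sum of its later terms, end the run at the first such term instead. Remove the run and repeat. What is finally left forms the last run.
4. Split $\Lambda''$ according to the totals of the runs, and recurse on each part with its run.

The paired sets handle the endpoints. A point near $0$ or $1$ is close to its mirror image, which makes its mask unusually large there. Giving every point of that group a comparably close partner makes the mask comparably large on the whole group.

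## IV. Theoretical Analysis

### A. Amplification and Approximation Error of the Proposed Assignment

**Theorem 1.** *There is an absolute constant $C$ such that, for all $L\ge2$ and all group sizes, the assignment of Section III-C satisfies*
$$|\widetilde P_\ell(\cos\pi x)|\le C\,\Gamma\left(\frac{K_\ell}K+\frac1{1+K\operatorname{dist}(x,G_\ell)}\right)\tag{3}$$
*for every $\ell\in[L]$ and $x\in[0,1]$. Consequently,*
$$\kappa\le2C\,\Gamma,\qquad\Sigma\le C\,\Gamma\,\bigl(1+2\ln(L+1)\bigr).$$

**Corollary 1.** *Let $s<N-3$ and $F_\ell\in C^2([-1,1])$ for all $\ell$. Put $A_q=\max_\ell\|F_\ell^{(q)}\|$ and*
$$C_{N,s}=2\left(1+\frac{(s+1)(s+3)\pi^2}4\right)\sin\frac{(s+1)\pi}{2(N-1)}.$$
*Then, for every assignment and every $i\in G_\ell$,*
$$\|\widehat{\mathbf Y}_i-\psi_\ell(\mathbf X_i)\|\le C_{N,s}\,\Sigma\,\bigl(A_2+3K^2A_1+2K^4A_0\bigr).$$
*For the proposed assignment, $\Sigma=O(\Gamma\log L)$.*

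*Proof.* The output error is at most $\|r-h\|$. By [2, Theorem 9], $\|r-h\|\le C_{N,s}(\|h''\|+\|h'\|)$. Every sum $\sum_\ell\pm\widetilde P_\ell$ has degree less than $K$ and norm at most $\Sigma$. Markov's inequality therefore gives $\sum_\ell|\widetilde P_\ell^{(q)}(z)|\le K^{2q}\Sigma$. By the product rule, $\|h'\|\le\Sigma(A_1+K^2A_0)$ and $\|h''\|\le\Sigma(A_2+2K^2A_1+K^4A_0)$. ∎

### B. Lower Bounds for Every Assignment

**Theorem 2.** *For each $L\ge2$ there is $c_L>0$ such that every assignment with $L$ groups satisfies*
$$\kappa\ge\frac K{\pi(K-K_1)}\qquad\text{and}\qquad\kappa\ge\frac1e\left(\frac K{K_L}\right)^{c_L}.$$

Since $\Gamma\le K/K_L$, the two theorems give the following.

**Corollary 2.** *For all group sizes, $\Gamma^{c_L}/e\le\kappa^*\le2C\Gamma$. Hence, for fixed $L$, $\kappa^*$ is bounded on a family of size lists if and only if $\Gamma$ is bounded on it. If the maximum in (1) is attained at $j=1$, then $\Gamma/\pi\le\kappa^*\le2C\Gamma$. In particular, $\kappa^*=\Theta(K_1/K_2)$ for $L=2$.*

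**Remark 1.** The exponent $c_L$ must tend to zero with $L$. The sizes $(k,\dots,k,1)$ have $\Gamma=k$ but $\kappa^*=O_L(k^{1/(L-1)})$, as shown at the end of Appendix D.

### C. Theoretical Comparison with the Existing Constructions

For equal sizes $k$, the product-mask bound of [4] carries the factor $L(L-1)^4k^42^{(L-1)k}$ and must still be divided by $|P_\ell(\alpha_i)|$. Corollary 1 replaces this by $O(K^4\log L)$, with normalization included. It does so for every size list of bounded imbalance, without raising the degrees of the masks.

In the Berrut-mask bound [4, Theorem 2], the coefficients of $A_2$, $A_1$ and $A_0$ are at least $\|\phi\|$, $\|\phi'\|$ and $\|\phi''\|$, where $\phi$ is the Berrut basis function of $\alpha_1$. For $K\ge3$, $\phi$ takes the values $1,0,0$ at $\alpha_1,\alpha_2,\alpha_3$, which lie within $O(K^{-2})$ of each other. Divided differences show that the three coefficients are $\Omega(1)$, $\Omega(K^2)$ and $\Omega(K^4)$. For equal sizes, our bound is thus at most $O(\log L)$ times the Berrut-mask bound. This compares guarantees and does not rank the actual errors for particular functions.

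## V. Numerical Examples

We evaluate the closed forms of Section III in two settings of [4]; no simulations are reported. For $L=2$ and $k=4$, the folded groups are $\{1,4,5,8\}$ and $\{2,3,6,7\}$, and their masks are $(1\pm\sqrt2\,T_4)/2$ up to sign.

| Setting | Consecutive | Folded |
|---|---|---|
| $L=2$, $k=4$ | $\kappa>18$ | $\kappa=(1+\sqrt2)/2<1.21$ |
| $L=4$, $k=4$ | $\kappa>29$ | $\kappa\le4/\pi<1.28$ |

## VI. Summary and Future Directions

On Chebyshev points, the exponential loss of product masks can be removed by choosing the assignment and rescaling each mask. Amplification $O(\Gamma)$ is always achievable, and for fixed $L$ a power of $\Gamma$ is unavoidable. Two problems remain. Our proof gives a very large constant $C$, so practical constants beyond the divisible case of Proposition 2 are still needed. We have also not determined the exact order of $\kappa^*$ when the dominant ratio in (1) occurs at some $j\ge2$.

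## Appendix

### A. Proofs of Propositions 1 and 2

Put $\sigma_i=\sin\frac{i\pi}{2K}$. Then $\alpha_i-\alpha_j=2\sigma_{i+j-1}\sigma_{j-i}$ and $\sigma_{K+i}=\sigma_{K-i}$. For $G_1=[k]$ and $i<k$, the products over $j>k$ telescope to
$$\frac{P_1(\alpha_i)}{P_1(\alpha_{i+1})}=\frac{\sigma_{k+i}\,\sigma_{K-i}}{\sigma_{K+i}\,\sigma_{k-i}}=\frac{\sigma_{k+i}}{\sigma_{k-i}}.$$
Hence $\kappa\ge P_1(\alpha_1)/P_1(\alpha_k)=\prod_{i<k}\sigma_{k+i}/\sigma_i$. Since $2k\le K$, we have $\sigma_{k+i}\ge\sigma_{2i}\ge\sqrt2\,\sigma_i$. This proves Proposition 1.

For Proposition 2, let $l_\gamma$ denote the Lagrange basis polynomials for the zeros $\gamma$ of $T_m$. On $[-1,1]$, they satisfy $|l_\gamma|\le4/\pi$ [17] and $\sum_\gamma|l_\gamma|\le1+\frac2\pi\ln m$ [18].

If $K=mk$, then $T_K=T_m\circ T_k$, so the encoding points fall into $m$ level sets $\{T_k=\gamma\}$ of size $k$. The mask of such a set is a multiple of $T_K/(T_k-\gamma)$, and hence of $l_\gamma\circ T_k$. The latter equals $1$ on the set and has norm at most $4/\pi$.

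If $k'\mid k$, each level set of $T_k$ is a union of level sets of $T_{k'}$. We can therefore give each group an unused level set, in order of decreasing size. For equal sizes, $T_k(\alpha_i)=\cos\frac{(2i-1)\pi}{2L}$, so the level sets are the folded groups. The bound on $\Sigma$ follows with $m=L$. ∎

### B. Proof of Lemma 1

Put $\omega=2a/n\le1/(50k)$. By (2), consecutive points of $\Lambda^*$ are at most $\omega$ apart. We choose a multiset $Y$ of $k$ targets.

- For a spread set, take the odd multiples of $1/(2k)$ in $[0,1]$.
- For a paired set at the end $b\in\{0,1\}$, take $(b+\frac2k\mathbb Z)\cap[0,1]$, counting interior points twice and endpoints once.

In both cases, $D_Y$ is the restriction of a mean-zero sawtooth with slope $-k$ and amplitude at most $1$. Thus $\|D_Y\|\le1$ and $\|I_Y\|\le1/(2k)$.

Process the targets from left to right. Move an endpoint target to the nearest point of $\Lambda$. Move a single or double interior target to the nearest one or two points of $\Lambda$ on one side of it. Choose the left side exactly when the accumulated signed displacement is nonnegative. Each target moves by at most $2\omega$, and the accumulated displacement before each step has magnitude at most $4\omega$.

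The resulting $k$ points are distinct and form $G$. We have $\|D_G\|\le1+2k\omega\le2$. If $\lambda(y)$ is the image of the target $y$, then
$$I_G(x)-I_Y(x)=\sum_{y\in Y}\bigl[(x-\lambda(y))_+-(x-y)_+\bigr].$$
The targets below $x-2\omega$ contribute minus their accumulated displacement. At most two targets lie within $2\omega$ of $x$, and later targets contribute nothing. Hence $\|I_G\|\le1/(2k)+8\omega\le1/k$.

In the spread case, $\operatorname{sep}(G)\ge1/k-4\omega\ge1/(2k)$. In the paired case, $G^*$ consists of two consecutive points of $\Lambda^*$ within $2\omega$ of each point of $b+\frac2k\mathbb Z$. These pairs have width at most $\omega$ and mutual distance at least $2/k-4\omega\ge1/k$. ∎

### C. Proof of Lemma 2

Label the point of rank $i$ by the fractional part of $i\varphi$, where $\varphi=(\sqrt5-1)/2$. We use two classical facts.

- Among any $q$ consecutive ranks, the number of labels below $\theta\in[0,1]$ differs from $\theta q$ by at most $c\ln(2q)$, with $c\ge1$ absolute [19, Ch. 2, Theorem 3.4].
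- For integers $q\ge1$, $\operatorname{dist}(q\varphi,\mathbb Z)\ge1/(3q)$.

Put $n_0=\lceil c'\delta^{-2}\rceil$ and $\Delta=c\ln(4n_0)$, with $c'$ an absolute constant so large that $\delta n_0>14\Delta$. Then $1\le\Delta=O(\ln(1/\delta))$. Cut $\Lambda$ into $M$ consecutive blocks of sizes $q_m\in[n_0,2n_0)$. Let $z_0=0$, $z_M=1$, and let $z_m$ be the last point of block $m$ for $0<m<M$.

*One cumulative set.* Fix $b=p_1+\dots+p_j\in[\delta,1-\delta]$, where $1\le j<t$. We build $S\subset\Lambda$ block by block. Write
$$E(x)=|S\cap[0,x]|-b\,|\Lambda\cap[0,x]|,\qquad J(x)=\int_0^xE,\qquad e_m=E(z_m).$$
From block $m$, take the $\nu_m$ points with the smallest labels, so that $e_m=e_{m-1}+\nu_m-bq_m$. For $m<M$, choose the integer $\nu_m$ so that
$$e_m\in\begin{cases}(-2\Delta-1,-2\Delta]&\text{if }J(z_{m-1})\ge0,\\ [2\Delta,2\Delta+1)&\text{otherwise.}\end{cases}$$
Choose $\nu_M$ so that $e_M=0$, which is possible because $bn$ is an integer. All choices are feasible, since $|\nu_m-bq_m|\le6\Delta<\delta q_m$. We obtain $|S|=bn$ and $E=D_S-bD_\Lambda$.

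The points taken from block $m$ are those with labels below some $\theta_m$, and $|\theta_mq_m-\nu_m|\le\Delta$. Therefore
$$|\theta_m-b|\le7\Delta/n_0<\delta/2.\tag{4}$$
Among the first $q$ points of the block, the number taken is within $\Delta$ of $\theta_mq$, and so within $2\Delta$ of $\nu_mq/q_m$. Thus, on $[z_{m-1},z_m]$, every value of $E$ is within $2\Delta$ of a convex combination of $e_{m-1}$ and $e_m$. In particular, $\|E\|\le5\Delta$. By (2), $J$ varies by at most $\omega=10\Delta(n_0+a)/n$ on this interval.

We claim that $J(z_m)\le2\omega$ for $m<M$. This is immediate if $m\le1$, or if $J(z_{m-1})$ or $J(z_{m-2})$ is negative. Otherwise $e_{m-1},e_m\le-2\Delta$, so $E\le0$ on $[z_{m-1},z_m]$ and $J(z_m)\le J(z_{m-1})$. The claim follows by induction. The lower bound is symmetric, and hence $\|J\|\le3\omega$.

*The partition.* Let $S_j$ be the set just built for the index $j$, and put $S_0=\emptyset$ and $S_t=\Lambda$. By (4), these sets are nested. The differences $\Lambda_j=S_j\setminus S_{j-1}$ satisfy the two norm estimates with bounds $10\Delta$ and $6\omega$. Their labels lie in an interval of length at most $p_j+\delta\le2p_j$. If two ranks in $\Lambda_j$ differ by $q$, then $1/(3q)\le2p_j$, as required. ∎

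### D. Proof of Theorem 1

*1) An estimate for one mask.* For finite $S\subset(0,1)$, put
$$Q_S(z)=\prod_{\lambda\in S}2(z-\cos\pi\lambda).$$
The function $g(t)=\ln|2\sin(\pi t/2)|$ has period $2$ and mean zero, and
$$\ln|Q_S(\cos\pi x)|=\sum_{\lambda\in S}[g(x-\lambda)+g(x+\lambda)].$$
For $k\ge1$, let $g_k=\max\{g,g(1/k)\}$. Then $g_k(t)=g(t)$ for $1/k\le|t|\le1$, while
$$k|t|\le e^{g(t)-g_k(t)}\le\tfrac\pi2k|t|\qquad\text{for }|t|\le1/k.\tag{5}$$
In particular, $0\le k\int_{-1}^1g_k\le2$. Define
$$U_{S,k}(x)=\sum_{\lambda\in S}[g_k(x-\lambda)+g_k(x+\lambda)]-|S|\int_{-1}^1g_k.$$

Extend $I_S$ to an even function of period $2$. Its distributional second derivative is the counting measure of $S^*$ minus $|S|\,dx$. Hence $U_{S,k}$ is the periodic convolution $g_k''*I_S$. The measure $g_k''$ has total variation $4g'(1/k)\le4k$ on a period. For any sets $S,S'$ and real $p$, it follows that
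$$\|U_{S,k}+pU_{S',k}\|\le4k\,\|I_S+pI_{S'}\|.\tag{6}$$

For a group $G$ of size $k$, define the *crowding numbers*
$$\chi(\lambda)=\prod_{\mu\in G^*\setminus\{\lambda\}}\min\{1,k|\lambda-\mu|\},\qquad\lambda\in G.$$
We write $\operatorname{osc}U=\max U-\min U$.

**Lemma 3.** *If $\|D_G\|\le a$ and $\max\chi\le a\min\chi$, the normalized mask $\widetilde P$ of $G$ satisfies, for $x\in[0,1]$,*
$$|\widetilde P(\cos\pi x)|\le C(a)\,e^{\operatorname{osc}U_{G,k}}\left(\frac kK+\frac1{1+K\operatorname{dist}(x,G)}\right).$$

*Proof.* Implied constants depend only on $a$. At most $2+2a$ points of $G^*$ lie within $1/k$ of $x$. By (5),
$$|Q_G(\cos\pi x)|\asymp e^{U_{G,k}(x)}\prod_{\mu\in G^*}\min\{1,k|x-\mu|\}.$$
The mask is a constant multiple of $f(x)=\cos(\pi Kx)/Q_G(\cos\pi x)$. Letting $x\to\lambda\in G$ gives
$$|f(\lambda)|\asymp\frac Kk\cdot\frac{e^{-U_{G,k}(\lambda)}}{\chi(\lambda)}.$$
For general $x\in[0,1]$, let $\lambda\in G$ be nearest to $x$, at distance $d>0$. It is also a nearest point of $G^*$, so $|x-\mu|\ge|\lambda-\mu|/2$ for all $\mu\in G^*$. Since $|\cos\pi Kx|\le\min\{1,\pi Kd\}$,
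$$|f(x)|\lesssim\frac{\min\{1,\pi Kd\}}{\min\{1,kd\}}\cdot\frac{e^{-U_{G,k}(x)}}{\chi(\lambda)}.$$
Divide by $\min_G|f|$ and use
$$\frac kK\cdot\frac{\min\{1,\pi Kd\}}{\min\{1,kd\}}\le\frac kK+\frac{\pi+1}{1+Kd}.$$
The case $d=0$ follows by continuity. ∎

*2) Invariants of the recursion.* Put $B=2B_1+2A$. We show that every call on $n$ points with sizes $k_1\ge\dots\ge k_m$ satisfies
$$\|D_\Lambda\|\le A,\qquad\|I_\Lambda\|\le B/k_1,\qquad\operatorname{sep}(\Lambda)\ge\delta/n,\tag{7}$$
$$k_j\le2\Gamma\,(k_{j+1}+\dots+k_m)\qquad(j<m).\tag{8}$$
Initially $\|D_\Lambda\|=1/2$, $\|I_\Lambda\|=1/(8K)$ and $\operatorname{sep}(\Lambda)=1/K$, so both hold. Note that (8) passes to every tail of a list.

In Case 1, Lemma 1 applies because $\rho\le n/(100A)$. It gives (7) for $H$, whose list is a tail. The other points number at least $n/2\ge n_0$ and have $\|D\|\le A+2$, so Lemma 2 applies to them.

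In Case 2, every light size is less than $\varepsilon^2\rho$. Any $2A$ light groups have total at most $2A\varepsilon^2\rho\le\rho/2$, so there are more than $2A$ of them. Step 1 gives $\|D_{\Lambda'}\|\le2A$, and each extraction adds at most $2$. Throughout Step 2, the current set therefore has at least $\rho/2$ points and $\|D\|\le6A$. Each extraction is allowed, since $\varepsilon^2\rho\le(\rho/2)/(600A)$.

Let $k''$ be the largest size left after Step 2. Every extracted group has size at least $k''$, so
$$\|I_{\Lambda''}\|\le\frac B{k_1}+\frac{B_1}n+\frac{2A}{k''}\le\frac{2B}{k''}.$$

In Step 3, each size is at most $2\varepsilon^2n''\le\varepsilon n''$. A tentative run has total in $[2\varepsilon n'',3\varepsilon n'']$, and shortening it removes less than the value of one term. Hence every run, including the last, has total in $[\varepsilon n'',4\varepsilon n'']$.

The last run is a tail, and an unshortened run satisfies (8) with $1$ in place of $2\Gamma$. Suppose that a tentative run ending at $k_b$ is shortened to end at $k_j$. Each earlier term $k_i$ of the run then satisfies
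$$k_i\le k_{i+1}+\dots+k_b\le(k_{i+1}+\dots+k_j)+k_j\le2(k_{i+1}+\dots+k_j).$$
Thus all runs satisfy (8).

In Step 4, Lemma 2 applies because $n''\ge\varepsilon n/2\ge n_0$. Each resulting part $S$ satisfies
$$\|D_S\|\le24\varepsilon A+A-1\le A,\qquad\|I_S\|\le\frac{8\varepsilon B}{k''}+\frac{B_1}{n''}\le\frac B{k''}.$$
The ranks of its points differ by at least $1/(24\varepsilon)\ge4A$ in $\Lambda''$, and hence in $\Lambda$. By Step 2, its ranks in $\Lambda$ lie in $[A+1,n-A]$. Now (2) gives $S\subset[1/n,1-1/n]$ and $\operatorname{sep}(S)\ge1/n$. Since $|S|\ge\varepsilon^2n/2\ge\delta n$ and every size in its run is at most $k''$, the set $S$ satisfies (7).

Each recursive call has fewer groups than its parent, so the procedure terminates.

*3) The groups produced.* Let $G$ be a group of size $k$ produced by a call on $\Lambda$. All implied constants are now absolute. In every case, $\|D_G\|=O(1)$.

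We first check the crowding numbers. If $G$ comes from Case 0 or is heavy, then $k=\Omega(n)$, and (7) gives $\operatorname{sep}(G)=\Omega(1/k)$. Thus $\chi\asymp1$ on $G$. If $G$ is paired, then $\chi(\lambda)=\min\{1,kw\}$, where $w$ is the width of the pair containing $\lambda$. All these widths lie in $[\delta/n,\,24A/(\varepsilon n)]$. In both situations, $\max\chi/\min\chi=O(1)$.

We next bound $\operatorname{osc}U_{G,k}$. Unless $G$ is a heavy group in Case 1 with $\rho>0$, we have $\|I_G\|=O(1/k)$. This is trivial in Case 0, follows from Lemma 1 for paired groups, and follows from Lemma 2 and (7) for heavy groups. Then (6) gives $\|U_{G,k}\|=O(1)$.

In the remaining case, put $p=k/(n-\rho)\le1$. Lemma 2 and (7) give $\|I_G+pI_H\|\le(B+B_1)/k$. By (6),
$$\operatorname{osc}U_{G,k}\le p\operatorname{osc}U_{H,k}+O(1).\tag{9}$$
If $k\le\rho$, then (6) gives $\|U_{H,k}\|\le4$. If $k>\rho$, we compare with $U_{H,\rho}$, whose norm is at most $4$. For $|t|\le1$, (5) gives
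$$0\le g_\rho(t)-g_k(t)\le\min\left\{\ln\frac k\rho,\ \ln^+\frac1{\rho|t|}\right\}.$$
At most four points of $H^*$ are at distance less than $1/\rho$ from $x$, and all but the nearest are at distance at least $1/(4\rho)$. Therefore
$$-\ln(k/\rho)-3\ln4\le U_{H,k}(x)-U_{H,\rho}(x)\le2.$$
In either case,
$$\operatorname{osc}U_{H,k}\le\ln^+(k/\rho)+O(1).\tag{10}$$
Applying (8) to the smallest heavy size gives $\delta n\le2\Gamma\rho$, so $k/\rho\le2\Gamma/\delta$.

Every group thus has $\operatorname{osc}U_{G,k}\le\ln\Gamma+O(1)$, and Lemma 3 proves (3). The bound on $\kappa$ is immediate. For $\Sigma$, the points nearest to $x$ in the $L$ groups are distinct, so the $j$th smallest of their distances from $x$ is at least $(j-1)/(2K)$. Summing (3) gives
$$\Sigma\le C\Gamma\Big(1+\sum_{j=1}^L\frac2{j+1}\Big)\le C\Gamma\bigl(1+2\ln(L+1)\bigr).\qquad∎$$

*Proof of Remark 1.* We may assume that $K$ is large in terms of $L$. Extract a spread singleton $H$, and split the other points equally by Lemma 2 with $\delta=1/L$. Each large group has separation at least $1/K\ge1/(Lk)$. Estimates (9) and (10) hold with $p=1/(L-1)$, $\rho=1$, and constants depending on $L$. Lemma 3 bounds the large groups' masks by $O_L(k^{1/(L-1)})$ and the mask of $H$ by $O(1)$. ∎

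### E. Proof of Theorem 2

Some $x_i\in G_1$ is adjacent to a point outside $G_1$, at which the mask vanishes. Bernstein's inequality for the trigonometric polynomial $P_1(\cos\theta)$, of degree $K-K_1$, gives $|P_1(\alpha_i)|\le\frac\pi K(K-K_1)\|P_1\|$. This is the first bound.

For the second, put $\eta=1/K$ and $\tau=1+\ln\kappa$. With $Q_S$ as in Appendix D, define for $y\ge0$
$$V_S(x,y)=\ln|Q_S(\cos\pi(x+\mathrm iy))|,\qquad W_S(x,y)=V_S(x,y)-\pi|S|y.$$
In terms of $w=e^{\pi\mathrm i(x+\mathrm iy)}$,
$$W_S=\sum_{\lambda\in S}\ln\bigl|(1-we^{\pi\mathrm i\lambda})(1-we^{-\pi\mathrm i\lambda})\bigr|.$$
Thus $W_S$ is additive in $S$, is bounded and harmonic for $y\ge\eta$, has mean zero on horizontal lines, and never exceeds $\max_xW_S(x,0)$. For the set of all $K$ points it equals $\ln|1+w^{2K}|$, whose magnitude is below $0.01$ when $y\ge\eta$. The partial-fraction expansion of the cotangent gives
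$$\partial_yV_S(x,y)=\sum_{\mu\in S^*}\frac y{(x-\mu)^2+y^2}.\tag{11}$$

**Claim.** *Let $G=G_j$, $\Lambda=G_j\cup\dots\cup G_L$ and $t\ge\tau$. If $|W_\Lambda|\le t$ for $y\ge\eta$, then $|W_G|\le C_Lt$ there, where $C_L$ depends only on $L$.*

*Proof.* Put $n=|\Lambda|$ and $k=|G|\ge n/L$. Let $v=W_G-\min_xW_G(x,\eta)$, which is nonnegative for $y\ge\eta$. By (11), for $y\ge y'\ge\eta$,
$$0\le V_G(x,y)-V_G(x,y')\le V_\Lambda(x,y)-V_\Lambda(x,y')\le\pi n(y-y')+2t.\tag{12}$$

Let $G^c$ be the complement of $G$ among all $K$ points, so that $Q_{G^c}$ is a multiple of the mask of $G$. For every $x$ and every $\lambda\in G^*$,
$$W_{G^c}(x,\eta)\le V_{G^c}(\lambda,0)+\ln\kappa\le W_{G^c}(\lambda,\eta)+\pi+\ln\kappa.$$
Since $|W_G+W_{G^c}|\le0.01$ at height $\eta$, this gives $v(\lambda,\eta)\le4t$. By (12),
$$v(\lambda,\eta+y)\le6t+\pi ny\qquad(\lambda\in G^*,\ y\ge0).\tag{13}$$

We now show that $G^*$ has no long gap. Let $\lambda$ and $\lambda+2d$ be consecutive points of $G^*$, and suppose that $d>\xi_0:=36L^2t/n$. For $\xi\in[\xi_0,d]$, put $x=\lambda+\xi$ and $q_\mu=\xi^2/(x-\mu)^2\le1$ for $\mu\in G^*$. By (11) and (12),
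$$\frac14\sum_\mu q_\mu\le\frac12\sum_\mu\ln\frac{1+4q_\mu}{1+q_\mu}=V_G(x,2\xi)-V_G(x,\xi)\le4n\xi.$$
Take $y=\xi/(8L)$. Then $ky\ge n\xi/(8L^2)\ge4$, so $y\ge\eta$, and
$$V_G(x,y)-V_G(x,\eta)\le\frac{y^2}{2\xi^2}\sum_\mu q_\mu\le\frac{8ny^2}\xi\le ky.$$
Since $v(x,y)\ge0$, we obtain
$$v(\lambda+\xi,\eta)\ge\pi k(y-\eta)-ky\ge ky\ge\frac{n\xi}{8L^2}.$$
The Poisson formula in the half-plane $y>\eta$, together with (13), now yields
$$4n\xi_0\ge v(\lambda,\eta+\xi_0)\ge\frac1\pi\int_{\xi_0}^d\frac{\xi_0}{\xi^2+\xi_0^2}\cdot\frac{n\xi}{8L^2}\,d\xi\ge\frac{n\xi_0}{16\pi L^2}\ln\frac d{\xi_0}.$$
Hence every real $x$ is within $d_0=\xi_0e^{64\pi L^2}$ of some $\lambda\in G^*$.

The Poisson kernels at $(x,\eta+d_0)$ and $(\lambda,\eta+d_0)$ differ by a factor of at most $3$. Using (12) and (13) again,
$$v(x,\eta)\le v(x,\eta+d_0)+\pi kd_0\le18t+4\pi nd_0=:C_Lt.$$
Thus $W_G(\cdot,\eta)$ has mean zero and oscillation at most $C_Lt$. The maximum principle proves the claim. ∎

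Apply the claim for $j=1,\dots,L$, starting with $t=\tau$ and using $W_{\Lambda\setminus G}=W_\Lambda-W_G$. This gives $|W_{G_L}|\le(1+C_L)^L\tau$ for $y\ge\eta$. For $\lambda\in G_L$, the term $\mu=\lambda$ in (11) equals $1/y$, so
$$\ln\frac K{K_L}\le V_{G_L}(\lambda,1/K_L)-V_{G_L}(\lambda,\eta)\le\bigl(\pi+2(1+C_L)^L\bigr)\tau.$$
Since $\tau=1+\ln\kappa$, the second bound follows with $c_L=\bigl(\pi+2(1+C_L)^L\bigr)^{-1}$. ∎
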